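\documentclass[twocolumn]{autart}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[T1]{fontenc}

\newenvironment{proof}{\emph{Proof.}}{\hfill $\square$ \\}
\newtheorem{example}[thm]{Example}
\renewcommand\labelenumi{(\roman{enumi})}
\renewcommand\theenumi\labelenumi

\newcommand{\dd}{\mathrm{d}}
\newcommand{\spn}{\mathrm{span}}
\newcommand{\vr}{\varepsilon}

\begin{document}

\begin{frontmatter}

\title{A Generic Exchange Theorem for Forward-Flat Outputs, and Its Failure for General and Differential Flatness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The simplest way to pass from one flat output to another is an exchange, which replaces one component and keeps the others. We determine, for analytic systems with any number $m$ of inputs, whether exchanges generate all flat outputs. For forward-flatness of discrete-time systems they do: any two forward-flat outputs are connected by at most $m(q+r+1)$ exchanges, where $q$ and $r$ are the numbers of shifts needed to express them by each other. This result is generic, since the intermediate outputs are obtained as first integrals and may be singular at a given equilibrium. For discrete-time flatness with backward-shifts, and for differential flatness, the answer is negative for every $m\geq2$. A system with a flat output that is regular at an equilibrium has a second one which cannot be reached by exchanges, even if singular intermediate outputs, algebraic transformations, and any number of additional inputs are admitted. The second output is analytic but not algebraic in the first.
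\end{abstract}

\end{frontmatter}

\section{Introduction}

A control system is flat if its trajectories are parameterized freely by a so-called flat output. The notion is due to Fliess, L\'evine, Martin and Rouchon \cite{FLMR95,FLMR99}, and it underlies many methods for motion planning and tracking. A flat output is never unique. The choice affects the order of the resulting controller and its singularities, see e.g. \cite{KLO18}. Besides the question whether a system is flat, there is thus a second basic question: given one flat output, how are all the others obtained?

For linear flat outputs of linear systems the answer is classical. Two of them differ by a unimodular polynomial matrix, which the Euclidean algorithm factors into elementary matrices. Hence they are connected by a finite sequence of flat outputs in which only one component changes at a time. We call such a step an exchange. For nonlinear systems, exchanges can still be written down explicitly in terms of one arbitrary function. The differentials of two flat outputs also still differ by a unimodular matrix, see \cite{AKM96,Levine11}. However, the 1-forms produced by factoring this matrix need not be integrable, so they need not belong to flat outputs. Descriptions of all flat outputs of a special type are available for particular classes of systems, see e.g. \cite{LR12,NR17}.

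In discrete time the question has two versions. Forward-flatness admits only forward-shifts, whereas flatness in the general sense of \cite{DKS22,GM20} admits backward-shifts as well. Forward-flatness can be decided by a finite test \cite{KSD21,KDS23}, and so can its time-reversed counterpart \cite{SKS26}. Our starting point is the dual form of the test, given by Kolar, Schrotshamer and Sch\"oberl \cite{KSS24}. Each of its steps intersects a codistribution with the shifted 1-forms, takes the smallest invariant extension, and shifts the result back. This operation is monotone and preserves integrability.

The purpose of the present paper is to decide whether exchanges generate all flat outputs, for each of the three notions of flatness and every number $m$ of inputs. All systems are assumed to be analytic. There are two main results.

First, any two forward-flat outputs are connected by exchanges, with an explicit bound on their number (Theorem~\ref{thm:exchange}). If both are functions of the state, then so are all intermediate outputs. The proof applies the operation of \cite{KSS24} to a two-parameter family of codistributions which interpolates between the two outputs. No rank assumptions are needed, but the statement is generic in the sense customary for the algebraic framework of \cite{AKM96}.

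Second, the corresponding statement is false for general discrete-time flatness and for differential flatness, for every $m\geq2$ (Theorem~\ref{thm:wild}). It fails for every system with a flat output that is regular at an equilibrium, and it is not restored by adding inputs. The counterexamples involve an analytic function which satisfies no algebraic differential equation. Together, the two results show that a change of the flat output in general cannot be composed of forward and backward transformations, however many are used (Corollary~\ref{cor:factorization}).

Related questions have been studied in other settings. Polynomial automorphisms are products of elementary ones in two variables \cite{Jung42} but not in three \cite{SU04}, where Nagata's counterexample becomes such a product once a variable is added \cite{Smith89}. Negative results on differential analogues of plane birational geometry go back to \cite{Ollivier98}. The point of Theorem~\ref{thm:wild} is that the obstruction persists for all $m$. For finite alphabets, the automorphisms of a one-sided shift were decomposed in \cite{BFK90} by means of the state amalgamations of \cite{Williams73}. This is the closest precedent for Theorem~\ref{thm:exchange}. Our counterexamples are variants of Lie's contact transformations, cf. \cite{TC09}. The idea of excluding a superposition formula by differential transcendence is due to Hilbert and Ostrowski \cite{Ostrowski20}. Counting arguments of functions is not enough here, since an exchange may involve arbitrarily many of them. We use characteristic varieties instead.

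Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:outputs} defines flat outputs and exchanges. The exchange theorem is proved in Section~\ref{sec:forward}, and the negative result in Section~\ref{sec:wild}. Section~\ref{sec:examples} contains two examples.

\section{Notation and Algebraic Preliminaries}\label{sec:prelim}

We work with fields of functions. This covers singular and multivalued flat outputs, and it allows us to adjoin first integrals in a precise way.

A \emph{function field} is a field $\mathcal K\supset\mathbb R$ with a countable family of coordinates $c^i\in\mathcal K$ and commuting $\mathbb R$-linear derivations $\partial_i$. We require that $\partial_ic^i=1$, that $\partial_ic^j=0$ for $j\neq i$, and that every element of $\mathcal K$ is annihilated by all but finitely many $\partial_i$. A 1-form is a finite sum $\sum a_i\dd c^i$, and a vector field is a possibly infinite sum $\sum v^i\partial_i$, with coefficients in $\mathcal K$. The exterior derivative $\dd$, the contraction $\rfloor$, and the Lie derivative $L_v$ are given by the usual formulas.

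Any family $z^i$ whose differentials form a basis of the 1-forms is again a coordinate system, with commuting dual vector fields $\partial/\partial z^i$. We say that $\phi$ depends only on certain functions if $\dd\phi$ lies in the span of their differentials. A \emph{shift} is an automorphism $\delta$ of $\mathcal K$ over $\mathbb R$ which acts bijectively on the 1-forms by $\delta(a\,\dd\phi)=\delta(a)\,\dd\delta(\phi)$. An \emph{extension} of $\mathcal K$ is a larger function field with the same coordinates, to which the derivations and, if present, the shift are extended.

A codistribution is a subspace of the 1-forms, and $\subset$ includes equality. A finite-dimensional codistribution $P$ is \emph{integrable} if $\dd\omega\equiv0$ modulo $P$ for all $\omega\in P$. This condition is not affected by passing to an extension. Sums of integrable codistributions are integrable. Hence every finite-dimensional codistribution contains a largest integrable one, which is the last term of its derived flag. The Frobenius theorem takes the following form.

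\begin{lem}\label{lem:frobenius}
Let $\mathcal K$ be a function field with a shift. Every integrable codistribution $P$ is spanned by differentials in some extension of $\mathcal K$.
\end{lem}

\begin{proof}
After renumbering the coordinates, $P$ has a basis $\dd c^i-\sum_{\alpha>p}a^i_\alpha\dd c^\alpha$, $i=1,\ldots,p$. By integrability, the vector fields
\[
v_\alpha=\partial_\alpha+\textstyle\sum_{i\leq p}a^i_\alpha\partial_i\,,\quad\alpha>p
\]
commute. Put $v_\alpha=0$ for $\alpha\leq p$. Let $\mathcal N$ be the $\mathcal K$-vector space of differential operators in $\partial_1,\ldots,\partial_p$, and define
\[
\partial_\alpha\cdot Q=\partial_\alpha Q-Qv_\alpha\,,\quad Q\in\mathcal N\,.
\]
These maps preserve $\mathcal N$, commute, and satisfy the Leibniz rule. All but finitely many of them annihilate a given $Q$. They therefore extend to derivations of the field of fractions of the symmetric algebra of $\mathcal N^p$. Let $\phi^j$ be the operator $1$ in the $j$-th copy of $\mathcal N$. Then $v_\alpha\phi^j=0$, and the $\partial_i\phi^j$ with $i,j\leq p$ are independent indeterminates. Thus $P=\spn\{\dd\phi^1,\ldots,\dd\phi^p\}$.

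To extend the shift, construct in the same way a space $\mathcal N_k$ for $\delta^kP$ in the coordinates $\delta^kc^i$, for every $k\in\mathbb Z$. The $\partial_i$ are combinations of the vector fields dual to these coordinates, so they act on $\mathcal N_k$ and commute there. The shift maps $\mathcal N_k$ onto $\mathcal N_{k+1}$. The field of fractions of the symmetric algebra of $\bigoplus_k\mathcal N_k^p$ is the required extension.
\end{proof}

If $P$ is meromorphic, the adjoined elements stand for the analytic first integrals which exist near its generic points.

\section{Flat Outputs and Exchanges}\label{sec:outputs}

We consider analytic discrete-time systems
\begin{equation}\label{eq:discrete}
x^+=f(x,u)
\end{equation}
with $n$ states and $m$ inputs, near an equilibrium at which $f$ is a submersion. Choose $m$ functions $\zeta(x,u)$ such that $(f,\zeta)$ is a local diffeomorphism. Let $\mathcal K$ be the field of meromorphic germs at the equilibrium in finitely many of the coordinates
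\[
\ldots,\zeta_{[-2]},\zeta_{[-1]},x,u,u_{[1]},u_{[2]},\ldots
\]
The forward-shift $\delta$ is a shift of $\mathcal K$, and we write $\phi_{[k]}=\delta^k\phi$ for $k\in\mathbb Z$. We also put
\[
\Omega=\spn\{\dd x,\dd u,\dd u_{[1]},\ldots\}\,,\quad\Omega^+=\delta\Omega\,.
\]
In parallel, we consider analytic continuous-time systems
\begin{equation}\label{eq:continuous}
\dot x=f(x,u)
\end{equation}
near an equilibrium. Here $\mathcal K$ has the coordinates $x,u,u_{[1]},\ldots$, the total time derivative is a vector field $D$, and $\phi_{[k]}=D^k\phi$ for $k\geq0$.

\begin{defn}\label{def:flat}
An $m$-tuple $y$ in an extension of $\mathcal K$ is a flat output if the differentials of all $y^j_{[k]}$ form a basis of the 1-forms. For a system \eqref{eq:discrete}, it is a forward-flat output if those with $k\geq0$ form a basis of $\Omega$.
\end{defn}

Every forward-flat output is a flat output, since every 1-form lies in some $\delta^{-k}\Omega$. We call a flat output \emph{regular} if it is analytic at the equilibrium and $x$, $u$ are analytic functions of finitely many $y_{[k]}$ there. Regular flat outputs are those of the usual local definition.

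\begin{defn}
Two flat outputs differ by an exchange if, up to the order of the components, they have $m-1$ components in common.
\end{defn}

\begin{lem}\label{lem:unit}
Let $(w,z^2,\ldots,z^m)$ and $(\bar w,z^2,\ldots,z^m)$ be flat outputs, and let $\Lambda$ be the span of all $\dd z^j_{[k]}$ with $j\geq2$. Then
\begin{equation}\label{eq:unit}
\dd\bar w\equiv a\,\dd w_{[k_0]}\quad\text{modulo }\Lambda
\end{equation}
for some function $a\neq0$ and some $k_0$. For forward-flat outputs, and in continuous time, $k_0=0$.
\end{lem}

\begin{proof}
The 1-forms modulo $\Lambda$ are a free module of rank one over the ring of Laurent polynomials in $\delta$, or of polynomials in $L_D$. Both $\dd w$ and $\dd\bar w$ are free generators, so they differ by a unit. Highest degrees add under multiplication, and in the Laurent case so do lowest degrees. Hence the units are the elements $a\delta^{k_0}$, or $a$, with $a\neq0$. For forward-flat outputs we have $\dd w,\dd\bar w\in\Omega$, which gives $k_0\geq0$ and $k_0\leq0$.
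\end{proof}

Conversely, \eqref{eq:unit} turns one flat output into another. An exchange of forward-flat outputs is thus a substitution
\begin{equation}\label{eq:elementary}
\bar z^1=h(z^1,z^2,z^2_{[1]},\ldots,z^m,z^m_{[1]},\ldots)\,,
\end{equation}
where $h$ is arbitrary apart from $\partial h/\partial z^1\neq0$. In the general discrete-time case, exchanges also include shifts of single components.

\section{The Exchange Theorem for Forward-flatness}\label{sec:forward}

In this section, \eqref{eq:discrete} has a forward-flat output $y$, and we work in an extension of $\mathcal K$ which contains the outputs under consideration. In particular, $\dim(\Omega/\Omega^+)=m$.

\subsection{One Step of the Dual Test}

For $P\subset\spn\{\dd x\}$ we have $P\cap\Omega^+=P\cap\spn\{\dd f\}$. In this case the codistribution $P'$ below is the result of one step of the algorithm in \cite{KSS24}, where its integrability is proved. We need the same operation for arbitrary $P\subset\Omega$, and include a proof.

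\begin{prop}\label{prop:step}
For every integrable $P\subset\Omega$ there is a smallest integrable $P'\subset\Omega$ with $P\cap\Omega^+\subset\delta P'$.
\end{prop}

\begin{proof}
Use the coordinates $y_{[k]}$, $k\in\mathbb Z$, and let $V$ be the span of $\partial/\partial y^1,\ldots,\partial/\partial y^m$. Let $\hat P$ be the span of $P\cap\Omega^+$ and all its repeated Lie derivatives along $V$. On $\Omega^+$ these Lie derivatives act only on the coefficients. Hence $\hat P$ is finite-dimensional and contained in $\Omega^+$. Let $\omega^i$ be its basis in reduced echelon form. For $v\in V$, the form $L_v\omega^i$ lies in $\hat P$ and has zero pivot coefficients, so it vanishes. Thus $V$ annihilates the coefficients of $\omega^i$.

To check that $\hat P$ is integrable, we may assume by Lemma~\ref{lem:frobenius} that $P=\spn\{\dd a,\dd b\}$, where $\dd a$ is a basis of $P$ modulo $\Omega^+$. Complete $a$ by components of $y$ to an $m$-tuple $\tilde a$ whose differentials are a basis of $\Omega/\Omega^+$. Replace the coordinates $y_{[0]}$ by $\tilde a$. Then $V=\spn\{\partial/\partial\tilde a\}$. With
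\[
\dd'\phi=\dd\phi-(\partial\phi/\partial\tilde a)\,\dd\tilde a
\]
we have $P\cap\Omega^+=\spn\{\dd'b\}$. So $\hat P$ is spanned by the forms $\dd'\phi$, where $\phi$ runs through $b$ and its derivatives of all orders with respect to $\tilde a$. It follows that $\hat P+\spn\{\dd\tilde a\}$ is spanned by differentials, and therefore $\dd\omega^i\equiv0$ modulo $\hat P$ and $\dd\tilde a$. Neither $\omega^i$ nor $\dd\omega^i$ contains $\dd\tilde a$. Hence $\dd\omega^i\equiv0$ modulo $\hat P$.

Put $P'=\delta^{-1}\hat P$. Let $R\subset\Omega$ be integrable with $P\cap\Omega^+\subset\delta R$. Since $\delta R$ is integrable and annihilated by $V$, we have $L_v\omega=v\rfloor\dd\omega\in\delta R$ for $v\in V$ and $\omega\in\delta R$. Therefore $\hat P\subset\delta R$, that is, $P'\subset R$.
\end{proof}

\subsection{Chains and Adapted Outputs}

The dual test produces one particular sequence of codistributions. To compare flat outputs, we consider all sequences with the same basic property.

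\begin{defn}
A chain is a sequence $0=C_0\subset C_1\subset C_2\subset\ldots$ of integrable codistributions in $\Omega$ such that
\begin{equation}\label{eq:chain}
C_k\cap\Omega^+\subset\delta C_{k-1}\,,\quad k\geq1\,,
\end{equation}
and such that some $C_k$ contains $\dd y$.

An $m$-tuple $z$ is adapted to the chain if it splits into possibly empty groups $z_{(1)},z_{(2)},\ldots$ with the following property: the differentials $\dd z_{(k)}$ lie in $C_k$ and give a basis of
\begin{equation}\label{eq:quotient}
(C_k+\Omega^+)/(C_{k-1}+\Omega^+)\,.
\end{equation}
\end{defn}

\begin{lem}\label{lem:adapted}
Every tuple adapted to a chain is a forward-flat output. Two tuples adapted to the same chain are connected by at most $m$ exchanges through adapted tuples.
\end{lem}

\begin{proof}
Let $z$ be adapted and $\omega\in C_k$. Subtracting a combination of $\dd z_{(1)},\ldots,\dd z_{(k)}$ from $\omega$ leaves an element of $C_k\cap\Omega^+$. By \eqref{eq:chain},
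\[
C_k\subset\spn\{\dd z\}+\delta C_{k-1}\,.
\]
By induction, every $C_k$ lies in the span of the $\dd z_{[i]}$, $i\geq0$. This span thus contains $\dd y$ and its forward-shifts, so it equals $\Omega$. Suppose there were a nontrivial linear relation among the $\dd z_{[i]}$, and let $i$ be the lowest shift in it. Applying $\delta^{-i}$ would make $\dd z$ dependent modulo $\Omega^+$, which it is not. Hence $z$ is a forward-flat output.

If $z$ and $\bar z$ are both adapted, then $\dd z_{(k)}$ and $\dd\bar z_{(k)}$ give two bases of \eqref{eq:quotient}. By the Steinitz exchange lemma, the elements of $z_{(k)}$ can be replaced one at a time by those of $\bar z_{(k)}$ so that a basis is kept. Doing this for all $k$ takes at most $m$ steps.
\end{proof}

Two given flat outputs need not be adapted to a common chain. We therefore connect them by a family of chains in which neighboring members interlace.

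\begin{thm}\label{thm:exchange}
Let $y$ and $\bar y$ be forward-flat outputs of \eqref{eq:discrete}. Suppose that $\bar y$ depends only on $y,\ldots,y_{[q]}$, and $y$ only on $\bar y,\ldots,\bar y_{[r]}$. Then, in an extension obtained by adjoining first integrals, $y$ and $\bar y$ are connected through forward-flat outputs by at most
\[
m(q+r+1)
\]
exchanges. If $y$ and $\bar y$ depend only on $x$, or only on $x,u,\ldots,u_{[s]}$, then all intermediate outputs can be chosen with the same property.
\end{thm}

\begin{proof}
Let $X$ be $\spn\{\dd x\}$ or $\spn\{\dd x,\dd u,\ldots,\dd u_{[s]}\}$, chosen so that it contains $\dd y$ and $\dd\bar y$. Since $\Omega^+=\spn\{\dd f,\dd u_{[1]},\ldots\}$, we have
\begin{equation}\label{eq:X}
X\cap\Omega^+\subset\delta X\,.
\end{equation}
For integers $a$ and $b$ put
\begin{align*}
Y_a&=\spn\{\dd y_{[k]}:0\leq k<a\}\,,\\
\bar Y_b&=\spn\{\dd\bar y_{[k]}:0\leq k<b\}\,.
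\end{align*}
Both outputs are forward-flat, so
\begin{equation}\label{eq:Y}
Y_a\cap\Omega^+=\delta Y_{a-1}\,,\quad\bar Y_b\cap\Omega^+=\delta\bar Y_{b-1}\,.
\end{equation}
Let $P_{a,b}$ be the largest integrable codistribution in $X\cap Y_a\cap\bar Y_b$. By \eqref{eq:X}, \eqref{eq:Y} and the minimality in Proposition~\ref{prop:step}, the codistribution $P'_{a,b}$ lies in each of $X$, $Y_{a-1}$ and $\bar Y_{b-1}$. Since it is integrable, it lies in $P_{a-1,b-1}$. Thus
\begin{equation}\label{eq:key}
P_{a,b}\cap\Omega^+\subset\delta P_{a-1,b-1}\,.
\end{equation}
Moreover, $P_{a,b}=X$ for large $a$ and $b$. Hence, for every integer $c$, the diagonal
\[
\mathcal C_c=(P_{k,k+c})_{k\geq0}
\]
is a chain. There are only finitely many different $P_{a,b}$. By Lemma~\ref{lem:frobenius} we may assume that all of them are spanned by differentials.

The chain $\mathcal C_r$ has $P_{1,r+1}=Y_1$ as its first nonzero term, so $y$ is adapted to it. The chain $\mathcal C_{-q}$ has $P_{q+1,1}=\bar Y_1$ as its first nonzero term, so $\bar y$ is adapted to it.

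Neighboring chains satisfy
\[
P_{k,k+c-1}\subset P_{k,k+c}\subset P_{k+1,k+c}\,.
\]
The terms of $\mathcal C_{c-1}$ and $\mathcal C_c$ therefore form a single increasing sequence. Go through this sequence, and at each term choose first integrals whose differentials complete the previous ones to a basis of that term modulo $\Omega^+$. The result is an $m$-tuple $z_c$ which is adapted to both $\mathcal C_{c-1}$ and $\mathcal C_c$. In the list
\[
y,\;z_r,\;z_{r-1},\;\ldots,\;z_{-q+1},\;\bar y\,,
\]
each of the $q+r+1$ consecutive pairs is adapted to a common chain. Lemma~\ref{lem:adapted} now gives the bound. The differentials of all intermediate outputs lie in $X$, which proves the last claim.
\end{proof}

Consequently, the forward-flat outputs of a system are exactly the tuples obtained from any one of them by finitely many substitutions \eqref{eq:elementary} and permutations. The codistributions $P_{a,b}$ are computed from $y$ and $\bar y$ by differentiation and linear algebra.

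\begin{rem}
Suppose that $y$ and $\bar y$ are regular, and that the $P_{a,b}$ and their images in $\Omega/\Omega^+$ have constant dimension near the equilibrium. This is the kind of assumption made throughout \cite{KSS24}. Then the classical Frobenius theorem replaces Lemma~\ref{lem:frobenius}, and all bases can be chosen at the equilibrium. In this case no extension is needed, and the intermediate outputs are regular.
\end{rem}

\section{Backward-shifts and Differential Flatness}\label{sec:wild}

We now show that Theorem~\ref{thm:exchange} has no analogue for the other two notions of flatness. We use systems which contain an arbitrary function $g(x)$, and ask how a sequence of exchanges would respond to a variation of $g$. Each exchange contributes a term which is constant along some vector field. We prove that these terms cannot add up to the variation of $g$.

\subsection{Variations}

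Let $\mathcal L$ be an extension of $\mathcal K$, and let $\mathbb R(c)$ be the field of rational functions of the coordinates introduced in Section~\ref{sec:outputs}. Let $\mathcal W$ be the $\mathcal L$-vector space of K\"ahler differentials of $\mathcal L$ over $\mathbb R(c)$, and let $\vr:\mathcal L\to\mathcal W$ be the universal derivation. It vanishes on $\mathbb R(c)$, and $\vr\phi$ can be read as a variation of the function $\phi$ at fixed values of the coordinates. We use two standard facts.
\begin{enumerate}
\item Elements of $\mathcal L$ which are algebraically independent over $\mathbb R(c)$ have linearly independent images under $\vr$, see \cite[Theorem 16.14]{Eisenbud95}.
\item The rule $\partial_i(a\,\vr\phi)=(\partial_ia)\,\vr\phi+a\,\vr(\partial_i\phi)$ defines commuting operators on $\mathcal W$, see \cite{Johnson69}.
\end{enumerate}
Each element of $\mathcal W$ is annihilated by all but finitely many $\partial_i$. Hence vector fields and their products act on $\mathcal W$.

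For any coordinate system $z=(z^i)$ in $\mathcal L$, define the variation at fixed values of $z$ by
\[
\vr_z\phi=\vr\phi-\sum_i\frac{\partial\phi}{\partial z^i}\,\vr z^i\,.
\]
This is a derivation which vanishes on $\mathbb R$ and on all $z^i$.

\begin{lem}\label{lem:variation}
For coordinate systems $z$, $\bar z$ and a vector field $v$,
\begin{align}
v(\vr_z\phi)&=\sum_i(vz^i)\,\vr_z\frac{\partial\phi}{\partial z^i}\,,\label{eq:chainrule}\\
\vr_z\phi-\vr_{\bar z}\phi&=\sum_i\frac{\partial\phi}{\partial\bar z^i}\,\vr_z\bar z^i\,.\label{eq:change}
\end{align}
In particular, $v(\vr_z\phi)=0$ if $v$ annihilates all $z^i$ on which $\phi$ depends.
\end{lem}

\begin{proof}
It suffices to prove \eqref{eq:chainrule} when $v$ is one of the basic derivations, which we denote by $\partial$. Write $\phi_i=\partial\phi/\partial z^i$, and $\phi_{il}$ for the second derivatives. Then
\begin{align*}
\partial(\vr_z\phi)&=\vr\Big(\sum_i\phi_i\,\partial z^i\Big)-\sum_i\partial(\phi_i\,\vr z^i)\\
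&=\sum_i(\partial z^i)\,\vr\phi_i-\sum_{i,l}\phi_{il}\,(\partial z^l)\,\vr z^i\,,
\end{align*}
and \eqref{eq:chainrule} follows from $\phi_{il}=\phi_{li}$. Equation \eqref{eq:change} is obtained by inserting the definitions and using the chain rule.
\end{proof}

The next lemma is a case of the known fact that the characteristic variety of a submodule lies in that of the ambient module, see \cite{Bjork79}. Let $\mathcal D$ be the ring of differential operators in finitely many of the $\partial_i$ with coefficients in $\mathcal L$. Let $\mathcal D_i$ denote the operators of order at most $i$, and $\sigma$ the principal symbol.

\begin{lem}\label{lem:operator}
Let $B_1,\ldots,B_J\in\mathcal D$, and let $v_1,\ldots,v_J\in\mathcal D$ be nonzero vector fields. Then there are $Q\in\mathcal D$ and $e\geq1$ such that $QB_j\in\mathcal Dv_j$ for all $j$ and
\[
\sigma(Q)=\big(\sigma(v_1)\cdots\sigma(v_J)\big)^e.
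\]
\end{lem}

\begin{proof}
Let $\mathcal M=\bigoplus_j\mathcal D/\mathcal Dv_j$, and let $\mathcal M_i$ be the image of $\mathcal D_i^J$. The class $b$ of $(B_1,\ldots,B_J)$ lies in some $\mathcal M_t$. The graded module $\bigoplus_i\mathcal M_i/\mathcal M_{i-1}$ is finitely generated over the polynomial ring of symbols. By Hilbert's basis theorem, so is its submodule
\[
\textstyle\bigoplus_i(\mathcal Db\cap\mathcal M_i)/(\mathcal Db\cap\mathcal M_{i-1})\,.
\]
Choose $d$ such that a finite set of homogeneous generators has representatives in $\mathcal D_db$. Induction on $i$ gives
\begin{equation}\label{eq:good}
\mathcal Db\cap\mathcal M_i\subset\mathcal D_{i+d}\,b\,.
\end{equation}
Let $T=v_1\cdots v_J$. For $A\in\mathcal D_i$, moving the factor $v_j$ to the right end of $TA$ changes only terms of order less than $i+J$. Hence $T\mathcal M_i\subset\mathcal M_{i+J-1}$. By \eqref{eq:good}, $T^eb=Rb$ for some $R$ of order at most $t+d+e(J-1)$. For $e>t+d$ this order is less than $eJ$, and $Q=T^e-R$ has the required properties.
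\end{proof}

An analytic germ $g(x^1,x^2,x^3)$ is \emph{differentially transcendental} if $g$ and all its partial derivatives are algebraically independent over $\mathbb R(x^1,x^2,x^3)$.

\begin{prop}\label{prop:nosum}
Let $x=(x^1,x^2,x^3)$ be among the coordinates of $\mathcal K$, and let $g(x)$ be differentially transcendental. Then $\vr g$ is not a finite sum $\sum_jB_jh_j$ in which each $B_j$ is a differential operator and each $h_j\in\mathcal W$ is annihilated by a vector field $v_j$ with $v_jx\neq0$.
\end{prop}

\begin{proof}
By facts (i) and (ii), $\vr g$ and its derivatives with respect to $x$ are linearly independent. All other $\partial_i$ annihilate $\vr g$. Suppose that there is such a sum. It is not empty, since $\vr g\neq0$. Only finitely many $\partial_i$ are needed to evaluate $B_jh_j$, $v_jh_j$ and $v_jx$. Omitting the others, we may assume $B_j,v_j\in\mathcal D$.

The operator $Q$ of Lemma~\ref{lem:operator} annihilates every $B_jh_j$, and hence $\vr g$. So $Q$ has no term which consists only of derivatives with respect to $x$. Let $\lambda_1,\lambda_2,\lambda_3$ be the symbols of these derivatives. Setting all other symbols to zero in $\sigma(Q)$ gives
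\[
\prod_j\big((v_jx^1)\lambda_1+(v_jx^2)\lambda_2+(v_jx^3)\lambda_3\big)^e=0\,.
\]
This is impossible, because no factor is zero.
\end{proof}

\begin{example}\label{ex:transcendental}
Assign distinct primes $p_\beta$ to the multi-indices $\beta\in\mathbb N^3$ with $|\beta|\geq2$. For any real linear form $\ell$, the convergent series
\[
g(x)=\ell(x)+\sum_{|\beta|\geq2}\exp(-\sqrt{p_\beta})\,x^\beta
\]
is differentially transcendental. Indeed, the numbers $\exp(-\sqrt{p_\beta})$ are algebraically independent over $\mathbb Q$ by the Lindemann--Weierstrass theorem. Suppose that $g$ satisfies a polynomial differential equation, and note that this equation has finitely many coefficients. For large $d$, the Taylor coefficients of degree greater than $d$ are then algebraically independent over the field generated by the remaining ones and the coefficients of the equation. So the equation holds for every polynomial with the same $d$-jet at $0$ as $g$. At any point $x\neq0$ these polynomials realize all finite jets. Hence the equation is trivial.
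\end{example}

\subsection{Two Systems with Three States}

Let $m\geq2$, and write $g_i=\partial g/\partial x^i$. Both systems below are considered at the origin. The inputs $u^3,\ldots,u^m$ do not occur in their equations, and are understood to be appended to each of the flat outputs.

In discrete time, let $g=x^1+O(|x|^2)$ and
\begin{equation}\label{eq:sysD}
\begin{aligned}
x^{1,+}&=u^1\\
x^{2,+}&=x^3-g(x)u^1\\
x^{3,+}&=u^2\,.
\end{aligned}
\end{equation}
Two regular flat outputs are
\begin{equation}\label{eq:outD}
y=(x^1,x^2)\,,\quad\bar y=(g(x),x^3)\,.
\end{equation}
For $y$, the equation $y^2_{[1]}=x^3-g(y,x^3)y^1_{[1]}$ determines $x^3$ by the implicit function theorem. For $\bar y$, the equations
\[
x^2=\bar y^2_{[-1]}-\bar y^1_{[-1]}x^1\,,\quad\bar y^1=g(x^1,x^2,\bar y^2)
\]
determine $x^1$ and $x^2$. In both cases $u^1$ and $u^2$ are obtained by shifting.

In continuous time, let $g=x^1+x^3+O(|x|^2)$ and
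\begin{equation}\label{eq:sysC}
\begin{aligned}
\dot x^1&=u^1\\
\dot x^2&=g(x)-x^3u^1\\
\dot x^3&=u^2\,.
\end{aligned}
\end{equation}
Two regular flat outputs are
\begin{equation}\label{eq:outC}
y=(x^1,x^2)\,,\quad\bar y=(x^2+x^1x^3,x^3)\,.
\end{equation}
Here $y^2_{[1]}=g(y,x^3)-x^3y^1_{[1]}$ determines $x^3$, and
\[
\bar y^1_{[1]}=g(x^1,\bar y^1-x^1\bar y^2,\bar y^2)+x^1\bar y^2_{[1]}
\]
determines $x^1$.

The following property of these systems holds for all their flat outputs. For this reason we need no information about the intermediate members of a sequence of exchanges.

\begin{lem}\label{lem:spread}
Let $z$ be a flat output of \eqref{eq:sysD} or \eqref{eq:sysC} in any extension, and let $w$ be one of its components. Put $\xi_l=\partial/\partial w_{[l]}$ in the coordinates $z_{[i]}$, and suppose that $\xi_kx\neq0$ for some $k$.
\begin{enumerate}
\item For \eqref{eq:sysD}, there is $l\neq k$ with $\xi_lx\neq0$.
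\item For \eqref{eq:sysC}, there is $l\geq1$ with $\xi_lx\neq0$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Replacing $w$ by $w_{[k]}$, we may assume $k=0$. Put $a=\xi_0x$, and suppose that $\xi_lx=0$ for all $l\neq0$. Since $\xi_{l+1}(\delta\phi)=\delta(\xi_l\phi)$, we have $\xi_0x_{[1]}=0$ and $\xi_1x_{[1]}=\delta a$. Applying $\xi_0$ and $\xi_1$ to the identity $x^2_{[1]}=x^3-gx^1_{[1]}$ gives
\begin{equation}\label{eq:aD}
a^3=(\xi_0g)\,x^1_{[1]}\,,\quad a^2=-g_{[-1]}a^1\,.
\end{equation}
Apply $\xi_1$ to the first of these equations. As $\xi_1$ commutes with $\xi_0$ and annihilates $x$, we get
\begin{equation}\label{eq:product}
(\xi_0g)\,\delta(a^1)=0\,.
\end{equation}
On the other hand, inserting \eqref{eq:aD} into $\xi_0g=\sum g_ia^i$ yields
\[
(1-g_3u^1)\,\xi_0g=(g_1-g_2g_{[-1]})\,a^1\,.
\]
Both brackets equal $1$ at the equilibrium, so they are nonzero. With \eqref{eq:product} it follows that $\xi_0g=a^1=0$. Then \eqref{eq:aD} gives $a=0$, a contradiction.

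(ii) Suppose that $\xi_lx=0$ for all $l\geq1$, so that $a=\xi_0x\neq0$. We have $[\xi_1,D]=\xi_0$ and $[\xi_0,D]=0$. Applying $\xi_1$ and $\xi_0$ to the identity $Dx^2+x^3Dx^1=g$ gives
\begin{align*}
a^2+x^3a^1&=0\,,\\
Da^2+x^3Da^1+u^1a^3&=\textstyle\sum_ig_ia^i\,.
\end{align*}
Subtracting the time derivative of the first equation from the second, we obtain
\[
(u^1-g_3)\,a^3=(u^2+g_1-x^3g_2)\,a^1\,.
\]
In particular $a^1\neq0$, since otherwise $a=0$. The vector field
\[
Z=D-\frac{u^1-g_3}{a^1}\,\xi_0
\]
then satisfies
\[
Zx=(g_3,\;g-x^3g_3,\;x^3g_2-g_1)\,.
\]
The right-hand side depends only on $x$, so $L_Z$ preserves $\spn\{\dd x\}$.

Let $\Lambda$ be the span of the $\dd z^j_{[i]}$ for the components $z^j$ other than $w$. For these, $L_Z\dd z^j_{[i]}=\dd z^j_{[i+1]}$. Thus $L_Z$ preserves $\Lambda$ and raises the highest derivative occurring in each nonzero element. Hence $\Lambda$ has no nonzero finite-dimensional invariant subspace. But $\spn\{\dd x\}\subset\spn\{\dd w\}+\Lambda$, so the invariant subspace $\spn\{\dd x\}\cap\Lambda$ has dimension two. This is a contradiction.
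\end{proof}

\subsection{Flat Outputs Not Connected by Exchanges}

Besides exchanges, we also admit \emph{algebraic transformations}. These pass from a flat output $z$ to any flat output whose components are algebraic over the field generated by $\mathbb R$ and all $z_{[k]}$.

\begin{thm}\label{thm:wild}
Let $y$ be a regular flat output of a system \eqref{eq:discrete} or \eqref{eq:continuous} with $m\geq2$ inputs. Then there is a regular flat output $\bar y$ such that no finite sequence of exchanges and algebraic transformations, in any extension of $\mathcal K$, leads from $y$ to $\bar y$. This remains true if any finite number of new inputs, which do not occur in the system equations, is appended to both outputs.
\end{thm}

\begin{proof}
We may assume that $y$ vanishes at the equilibrium. A regular flat output identifies $\mathcal K$, together with $\dd$ and $\delta$ or $D$, with the field of meromorphic germs in the variables $y_{[k]}$. It therefore suffices to treat \eqref{eq:sysD} with the outputs \eqref{eq:outD}, and \eqref{eq:sysC} with the outputs \eqref{eq:outC}. Choose $g$ differentially transcendental, which is possible by Example~\ref{ex:transcendental}. Appending inputs only increases $m$ in these systems, so the last claim needs no separate proof.

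Suppose that $y=z_0,z_1,\ldots,z_S=\bar y$ is such a sequence in an extension $\mathcal L$. Let $\vr_s$ be the variation at fixed values of the coordinates $z_{s,[k]}$. We evaluate these variations on $x^3$.

Since $x^3$ is a component of $\bar y$, we have $\vr_Sx^3=0$. In terms of $y$, the function $x^3$ depends only on $y^1$, $y^2$, $y^1_{[1]}$ and $y^2_{[1]}$. The first three are the coordinates $x^1,x^2,u^1$, on which $\vr$ vanishes, and $\vr x^3=0$ as well. The second system equation then gives
\[
\vr_0x^3=\frac{u^1}{1-g_3u^1}\,\vr g\quad\text{or}\quad\vr_0x^3=\frac{1}{u^1-g_3}\,\vr g
\]
for \eqref{eq:sysD} and \eqref{eq:sysC}, respectively. In both cases there is a function $\mu$ with
\begin{equation}\label{eq:telescope}
\vr g=\mu\sum_{s=1}^S(\vr_{s-1}x^3-\vr_sx^3)\,.
\end{equation}

If step $s$ is algebraic, then all $z_{s,[k]}$ are algebraic over a field on which the derivation $\vr_{s-1}$ vanishes. So $\vr_{s-1}$ vanishes on them too, and by \eqref{eq:change} the step contributes nothing to \eqref{eq:telescope}.

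Now let step $s$ be an exchange. Let $w$ be the new component, and put $\xi_l=\partial/\partial w_{[l]}$ in the coordinates $z_{s,[k]}$. The common components drop out of \eqref{eq:change}, which leaves the finite sum
\begin{equation}\label{eq:onestep}
\vr_{s-1}x^3-\vr_sx^3=\sum_k(\xi_kx^3)\,h_k\,,\quad h_k=\vr_{s-1}w_{[k]}\,.
\end{equation}

\emph{Discrete time.} By Lemma~\ref{lem:unit}, $w_{[k]}$ depends on exactly one shift of the old component, and otherwise only on shifts of the common components. For $l\neq k$, the field $\xi_l$ annihilates the latter and $w_{[k]}$. It therefore annihilates that shift of the old component as well. By Lemma~\ref{lem:variation}, $\xi_lh_k=0$ for all $l\neq k$. If $h_k$ occurs in \eqref{eq:onestep} with a nonzero coefficient, then $\xi_kx\neq0$. Lemma~\ref{lem:spread}(i) then provides $l\neq k$ with $\xi_lx\neq0$.

\emph{Continuous time.} Equation \eqref{eq:chainrule} with $v=D$ shows that $\vr_{s-1}$ commutes with $D$. Hence $h_k=D^kh_0$, and \eqref{eq:onestep} equals $Bh_0$ with $B=\sum_k(\xi_kx^3)D^k$. By Lemmas~\ref{lem:unit} and \ref{lem:variation}, as above, $\xi_lh_0=0$ for all $l\geq1$. If $B\neq0$, then Lemma~\ref{lem:spread}(ii) provides $l\geq1$ with $\xi_lx\neq0$.

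In both cases, \eqref{eq:telescope} is a representation of $\vr g$ of the kind excluded by Proposition~\ref{prop:nosum}.
\end{proof}

Call two flat outputs of \eqref{eq:discrete} \emph{forward related} if the differentials of their shifts with $k\geq0$ span the same codistribution. Call them \emph{backward related} if this holds for $k\leq0$.

\begin{cor}\label{cor:factorization}
In discrete time, the output $\bar y$ of Theorem~\ref{thm:wild} cannot be reached from $y$ by finitely many steps, each of which shifts a component or passes to a forward related or backward related flat output.
\end{cor}

\begin{proof}
Shifting a component is an exchange. With $X=Y_{q+1}$, which satisfies \eqref{eq:X}, the proof of Theorem~\ref{thm:exchange} refers to the system only through $\Omega$. It thus applies to any two forward related outputs, with $\Omega$ taken as their common span. After replacing $\delta$ by $\delta^{-1}$, it applies to backward related outputs. Every step could therefore be resolved into exchanges in a suitable extension, contradicting Theorem~\ref{thm:wild}.
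\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Computing a Sequence of Exchanges}

Let $y=(y^1,y^2)$ be a forward-flat output, and put
\begin{align*}
\bar y^1&=y^2+y^1_{[1]}+y^2_{[1]}y^2_{[2]}\,,\\
\bar y^2&=y^1+y^2y^2_{[1]}+(\bar y^1)^2\,.
\end{align*}
With $p=\bar y^2-(\bar y^1)^2$ we have $y^2=\bar y^1-p_{[1]}$ and $y^1=p-y^2y^2_{[1]}$. So $\bar y$ is a forward-flat output with $q=r=2$. For $X=Y_3$, the relevant codistributions are
\begin{align*}
P_{1,1}&=0\,,&P_{2,2}&=\spn\{\dd y^2,\dd p\}\,,\\
P_{1,2}&=\spn\{\dd y^2\}\,,&P_{2,1}&=\spn\{\dd p\}\,,\\
P_{1,3}&=\spn\{\dd y\}\,,&P_{3,1}&=\spn\{\dd\bar y\}\,.
\end{align*}
In the proof of Theorem~\ref{thm:exchange} we can take $z_2=y$, $z_1=z_0=(p,y^2)$ and $z_{-1}=(p,\bar y^1)$. This gives the three exchanges
\[
(y^1,y^2)\to(p,y^2)\to(p,\bar y^1)\to(\bar y^2,\bar y^1)\,.
\]

\subsection{Both Results for One System}

For the system \eqref{eq:sysD} with $m=2$, the dual test of \cite{KSS24} starts with $P_1=\spn\{\dd x\}$ and
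\[
P_1\cap\spn\{\dd f\}=\spn\{\dd f^2+g\,\dd f^1\}\,.
\]
Since $g$ is not a function of $f$, the invariant extension is $\spn\{\dd f^1,\dd f^2\}$. Hence $P_2=\spn\{\dd x^1,\dd x^2\}$ and $P_3=0$, which confirms that $y=(x^1,x^2)$ is a forward-flat output. By Theorem~\ref{thm:exchange}, every other forward-flat output arises from it by exchanges.

The flat output $\bar y=(g(x),x^3)$ is also a function of the state, and its parameterization needs just one backward-shift. Its linear part is $(y^1,y^2_{[1]})$, so for the linearized system the two outputs differ by a single exchange. Nevertheless, for the function $g$ of Example~\ref{ex:transcendental} with $\ell=x^1$, no finite number of exchanges connects them.

\section{Conclusion}

For analytic systems, exchanges of single components generically generate all forward-flat outputs, for every number of inputs. The dual test of \cite{KSS24} finds one such output, and Theorem~\ref{thm:exchange} then describes all of them. With backward-shifts, and in continuous time, this description fails for every system with at least two inputs and a regular flat output, and additional inputs do not help. By Corollary~\ref{cor:factorization}, the changes of flat outputs in the general discrete-time theory are not generated by those of its forward and backward special cases.

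Two questions remain open here. Our counterexamples need a differentially transcendental function, so we have not decided whether algebraically related flat outputs are connected by exchanges after adding inputs. We also have no explicit enlarged family of transformations which generates all flat outputs in the two negative cases.

\begin{thebibliography}{99}

\bibitem{AKM96}
E.~Aranda-Bricaire, \"U.~Kotta, and C.H.~Moog.
Linearization of discrete-time systems.
\emph{SIAM J. Control Optim.}, 34(6):1999--2023, 1996.

\bibitem{Bjork79}
J.-E.~Bj\"ork.
\emph{Rings of Differential Operators}.
North-Holland, 1979.

\bibitem{BFK90}
M.~Boyle, J.~Franks, and B.~Kitchens.
Automorphisms of one-sided subshifts of finite type.
\emph{Ergodic Theory Dynam. Systems}, 10(3):421--449, 1990.

\bibitem{DKS22}
J.~Diwold, B.~Kolar, and M.~Sch\"oberl.
A trajectory-based approach to discrete-time flatness.
\emph{IEEE Control Syst. Lett.}, 6:289--294, 2022.

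\bibitem{Eisenbud95}
D.~Eisenbud.
\emph{Commutative Algebra with a View Toward Algebraic Geometry}.
Springer, 1995.

\bibitem{FLMR95}
M.~Fliess, J.~L\'evine, P.~Martin, and P.~Rouchon.
Flatness and defect of non-linear systems: introductory theory and examples.
\emph{Int. J. Control}, 61(6):1327--1361, 1995.

\bibitem{FLMR99}
M.~Fliess, J.~L\'evine, P.~Martin, and P.~Rouchon.
A Lie-B\"acklund approach to equivalence and flatness of nonlinear systems.
\emph{IEEE Trans. Automat. Control}, 44(5):922--937, 1999.

\bibitem{GM20}
P.~Guillot and G.~Mill\'erioux.
Flatness and submersivity of discrete-time dynamical systems.
\emph{IEEE Control Syst. Lett.}, 4(2):337--342, 2020.

\bibitem{Johnson69}
J.~Johnson.
K\"ahler differentials and differential algebra.
\emph{Ann. of Math.}, 89:92--98, 1969.

\bibitem{Jung42}
H.W.E.~Jung.
\"Uber ganze birationale Transformationen der Ebene.
\emph{J. Reine Angew. Math.}, 184:161--174, 1942.

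\bibitem{KLO18}
Y.J.~Kaminski, J.~L\'evine, and F.~Ollivier.
Intrinsic and apparent singularities in differentially flat systems, and application to global motion planning.
\emph{Systems Control Lett.}, 113:117--124, 2018.

\bibitem{KDS23}
B.~Kolar, J.~Diwold, and M.~Sch\"oberl.
Necessary and sufficient conditions for difference flatness.
\emph{IEEE Trans. Automat. Control}, 68(3):1715--1721, 2023.

\bibitem{KSD21}
B.~Kolar, M.~Sch\"oberl, and J.~Diwold.
Differential-geometric decomposition of flat nonlinear discrete-time systems.
\emph{Automatica}, 132:109828, 2021.

\bibitem{KSS24}
B.~Kolar, J.~Schrotshamer, and M.~Sch\"oberl.
A dual geometric test for forward-flatness.
arXiv:2404.02816, 2024.

\bibitem{Levine11}
J.~L\'evine.
On necessary and sufficient conditions for differential flatness.
\emph{Appl. Algebra Engrg. Comm. Comput.}, 22(1):47--90, 2011.

\bibitem{LR12}
S.-J.~Li and W.~Respondek.
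Flat outputs of two-input driftless control systems.
\emph{ESAIM Control Optim. Calc. Var.}, 18(3):774--798, 2012.

\bibitem{NR17}
F.~Nicolau and W.~Respondek.
Flatness of multi-input control-affine systems linearizable via one-fold prolongation.
\emph{SIAM J. Control Optim.}, 55(5):3171--3203, 2017.

\bibitem{Ollivier98}
F.~Ollivier.
Une r\'eponse n\'egative au probl\`eme de L\"uroth diff\'erentiel en dimension 2.
\emph{C. R. Acad. Sci. Paris S\'er. I}, 327, 1998.

\bibitem{Ostrowski20}
A.~Ostrowski.
\"Uber Dirichletsche Reihen und algebraische Differentialgleichungen.
\emph{Math. Z.}, 8:241--298, 1920.

\bibitem{SKS26}
J.~Schrotshamer, B.~Kolar, and M.~Sch\"oberl.
Testing backward-flatness of nonlinear discrete-time systems.
arXiv:2602.08385, 2026.

\bibitem{SU04}
I.P.~Shestakov and U.U.~Umirbaev.
The tame and the wild automorphisms of polynomial rings in three variables.
\emph{J. Amer. Math. Soc.}, 17(1):197--227, 2004.

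\bibitem{Smith89}
M.K.~Smith.
Stably tame automorphisms.
\emph{J. Pure Appl. Algebra}, 58(2):209--212, 1989.

\bibitem{TC09}
V.~Tryhuk and V.~Chrastinov\'a.
Automorphisms of curves.
\emph{J. Nonlinear Math. Phys.}, 16(3):259--281, 2009.

\bibitem{Williams73}
R.F.~Williams.
Classification of subshifts of finite type.
\emph{Ann. of Math.}, 98:120--153, 1973.

\end{thebibliography}

\end{document}
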